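# Linear Lifting of Minimal Order for Analytic Systems with a Stable Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses the size of the lifted linear system needed to reproduce the trajectories of a nonlinear system within a prescribed error bound $\Delta$. The nonlinear system is autonomous and real analytic, has $d\ge2$ states, and has an equilibrium with a Hurwitz Jacobian. Initial conditions range over a compact neighborhood of the equilibrium in its domain of attraction. Let $L=\log(1/\Delta)$, and let $\zeta$ be the smallest damping ratio of the Jacobian. For every such system, as $\Delta\to0$, a stable linear model of order
$$\Big(\frac{d-1}{\pi\arcsin\zeta}+o(1)\Big)L\log L$$
meets the bound for all time. The model can be identified from sufficiently accurate samples of suitably chosen trajectories. For almost every choice of the linear and quadratic terms of the vector field, this order is optimal, including the constant, among all linear models with linear output and arbitrary lifting map. For the same systems, Carleman lifting requires order at least $L^{d-o(1)}$. The minimal order is also determined for these systems on horizons $L^\beta$, and for the time-reversed Van der Pol oscillator with almost every damping parameter.

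## I. Introduction

Lifting methods replace a nonlinear system by a larger linear one, and their usefulness depends on how much larger it has to be. The subject of this paper is the smallest order at which a lifted linear system can meet a prescribed error bound.

Abudia, Rosenfeld, and Kamalapurkar [1] posed the problem of identifying a linear model from trajectories, with the order selected from a prescribed error bound. Their method lifts the state to its monomials of degree at most $N$, following Carleman [2]. The guarantee holds on a short time interval, and the order selection can fail. When the vector field is known, Carleman truncation has error bounds that decay exponentially in $N$, on short intervals or for all time near a stable equilibrium [3]–[6]. These bounds call for $N$ proportional to $L=\log(1/\Delta)$, and hence for an order proportional to $L^d$.

Other liftings can be more economical. Korda and Mezić [7] construct Koopman eigenfunctions with freely chosen eigenvalues, prove a density theorem without a rate, and ask which eigenvalues give the fastest convergence. Bollt [8] asks how few eigenfunctions suffice. A rule for selecting the order is derived in [9] from an assumed approximation rate, and necessary conditions on the number of basis functions are studied in [10] for the Allen–Cahn equation. Compact linear predictors are obtained in [11], but they are driven by measurements and their guarantee concerns one-step errors. For linear systems, optimal reduction is tied to Kolmogorov widths in [12]. None of these works determines the minimal order for nonlinear systems with a stable equilibrium.

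In this paper, the minimal order over an infinite horizon is shown to satisfy
$$n(\Delta)\sim\frac{d-1}{\pi\arcsin\zeta}\,\log\frac1\Delta\,\log\log\frac1\Delta. \tag{1}$$
The upper bound holds for every autonomous analytic system with $d\ge 2$ and a Hurwitz Jacobian, on any compact neighborhood of the equilibrium in the domain of attraction. The lower bound holds for almost every choice of the linear and quadratic terms. The state dimension therefore enters as a factor instead of an exponent. Neither the strength of the nonlinearity nor the size of the set of initial conditions affects the leading term.

The construction uses several known ideas. Fitting exponentials to each trajectory and then interpolating over initial conditions is the approach of [7]. Blaschke products are standard in rational basis function theory [13], geometrically spaced nodes go back to Zolotarev and Newman (see [14], [15]), and delay coordinates are standard Koopman observables [16]. The contribution is a choice of eigenvalues that attains (1), together with a proof that no lifting does better.

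Section II formulates the problem. The model is constructed in Section III and analyzed in Section IV. Section V proves the lower bounds, and Section VI summarizes the algorithm. Section VII treats the Van der Pol oscillator. Sections VIII and IX contain a discussion and concluding remarks.

## II. Problem Statement

Consider the system
$$\dot x=f(x)=Jx+Q(x)+g(x),\qquad x\in\mathbb R^d,\quad d\ge2, \tag{2}$$
where $Q$ is a homogeneous quadratic map and $g(x)=O(\|x\|^3)$. The flow is denoted by $\phi_t$, and $\gamma_x(t)=\phi_t(x)$.

**Assumption 1.** The map $f$ is real analytic on an open set containing $0$. The eigenvalues $-\lambda_1,\dots,-\lambda_d$ of $J$ satisfy $\operatorname{Re}\lambda_i>0$.

**Assumption 2.** The set $K$ of initial conditions is a compact subset of the domain of attraction of $0$, with $0$ in its interior.

Let
$$\theta=\max_i|\arg\lambda_i|,\qquad \zeta=\cos\theta,\qquad \alpha=\frac\pi2-\theta=\arcsin\zeta .$$

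A *linear model of order $n$* consists of matrices $A\in\mathbb R^{n\times n}$ and $H\in\mathbb R^{d\times n}$ and an arbitrary map $\psi:K\to\mathbb R^n$. Let $n(\Delta,\tau)$ be the least order of a model such that
$$\|\phi_t(x)-He^{tA}\psi(x)\|\le\Delta\qquad\text{for all }x\in K,\ 0\le t\le\tau, \tag{3}$$
and let $n(\Delta)=n(\Delta,\infty)$. The objective is to determine $n(\Delta,L^\beta)$ as $\Delta\to0$ for $0<\beta\le\infty$, where $L^\infty=\infty$. The answer involves the constant
$$\kappa_\beta=\frac{\min\{d\beta,\ d-1\}}{\pi\alpha}.$$

Vectors carry the maximum norm, and distances between functions are uniform distances. The unit vectors are $\mathbf e_i$. For a multi-index $k$, let $|k|=\sum|k_i|$ and $s_k=\sum k_i\lambda_i$. Positive constants $C$ and $c$ may change from line to line and may depend on $f$ and $K$, but not on $\Delta$. Throughout, $L$ is large, and
$$q=(\log L)^{1/3},\qquad\delta=1/q .$$

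Three classical facts are used.

**(F1)** *Poincaré–Dulac theorem* [17, Sec. 5]. There is a biholomorphism $w=\Phi(x)$ near $0\in\mathbb C^d$, with $\Phi(0)=0$, that transforms (2) into $\dot w_i=-\lambda_iw_i+R_i(w)$. Each $R_i$ is a linear combination of monomials $w^k$ with $s_k=\lambda_i$. In a suitable ordering, $R_i$ involves only $w_1,\dots,w_{i-1}$.

**(F2)** *Bernstein–Walsh theorem* (see [18]). Let $U$ be a complex neighborhood of a compact subset of $\mathbb R^d$. There is a smaller complex neighborhood on which every function that is holomorphic and bounded by $1$ on $U$ is within $Ce^{-cN}$ of a polynomial of degree at most $N$. Also, a polynomial of degree at most $N$ that is bounded by $1$ on a fixed real ball is bounded by $C^N$ on any fixed complex ball.

**(F3)** If $F$ is holomorphic and bounded by $e^{CL}$ on a fixed complex ball about $0$, and $|F|\le\Delta$ at the real points of the ball, then $|F(z)|\le C'\Delta$ for $\|z\|\le1/L$.

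To obtain (F3) at $z=u+\mathrm iv$, apply the two-constants theorem to $p\mapsto F(u+pv/\|v\|)$ on a half-disc. The arc has harmonic measure $O(1/L)$ at $p=\mathrm i\|v\|$.

## III. Data-driven Lifting of Minimal Order

**Assumption 3.** A list $\hat\lambda_1,\dots,\hat\lambda_d$, closed under conjugation and satisfying $|\hat\lambda_i-\lambda_i|\le\Delta^2$, is available. Trajectories can be started at chosen points of $K$ and measured at chosen times, with error at most $\Delta^2$.

The list can be obtained from $d$ further measurements with $O(L)$ digits. With $r=\Delta^{2d+1}$, one has $(\phi_r(r\mathbf e_i)-r\mathbf e_i)/r^2=J\mathbf e_i+O(r)$, also in the presence of measurement errors of size $r^3$. The resulting eigenvalue error is $O(r^{1/d})=o(\Delta^2)$.

Let $\hat\theta$ and $\hat\alpha$ be computed from $\hat\lambda$. Define a list of *nodes* $\sigma_1,\dots,\sigma_\nu$, with repetitions, consisting of three groups:

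1. The sums $\sum_i k_i\hat\lambda_i$, one for each $k\in\mathbb Z_+^d$ with $1\le|k|\le L^{1/d}$.
2. The points $e^{jh\pm\mathrm i\hat\theta}$, for the integers $j$ with $L^{1/d}/q^2\le e^{jh}\le q^2L$, where $h=2\pi\hat\alpha/((1+q^{-1/3})L)$.
3. The point $qL$, repeated $\lceil q^2L\rceil$ times.

The first and third groups have $o(L\log L)$ elements, so
$$\nu=\Big(\frac{1-1/d}{\pi\alpha}+o(1)\Big)L\log L. \tag{4}$$
Let $E$ be the $\nu$-dimensional space of real solutions of $\prod_j(\frac{d}{dt}+\sigma_j)u=0$ on $[0,\infty)$. It is invariant under differentiation and forward shifts, and its elements tend to zero. Its complexification is used when complex functions are approximated.

*Sampling times.* Fekete points of a finite-dimensional function space are points that maximize the modulus of its interpolation determinant. By Cramer's rule, their cardinal functions are bounded by $1$.

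Let $t_1=0$, and let $t_2,\dots,t_\nu$ be Fekete points of $\{u\in E:u(0)=0\}$, with cardinal functions $u_2,\dots,u_\nu$. The remaining cardinal function is $e^{-qLt}-\sum_{j\ge2}e^{-qLt_j}u_j(t)$. Consequently,
$$\sup_{t\ge0}|u(t)|\le2\nu\max_j|u(t_j)|\qquad\text{for }u\in E. \tag{5}$$
Let $A_0$ be the matrix of $d/dt$ on $E$ in the coordinates $(u(t_j))_j$. Set
$$A=A_0\otimes I_d,\qquad \psi(x)=\big(x,\phi_{t_2}(x),\dots,\phi_{t_\nu}(x)\big). \tag{6}$$
The matrix $A$ is Hurwitz and depends only on $\hat\lambda$ and $\Delta$.

*Identification of the lifting.* Let $l(x)\in\mathbb R^{\mathbb M}$ be the vector of monomials of degrees $1$ through $N=\lceil qL\rceil$. Let $x^1,\dots,x^{\mathbb M}\in K$ be Fekete points of their span. Let the columns of $Y$ be the measured values of $\psi(x^1),\dots,\psi(x^{\mathbb M})$, whose first blocks are known exactly. The identified model is
$$\dot{\hat z}=A\hat z,\qquad \hat z(0)=\hat\psi(x):=Y\,[\,l(x^1)\ \cdots\ l(x^{\mathbb M})\,]^{-1}l(x). \tag{7}$$
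As in [1], the first $d$ entries of $\hat z(0)$ equal $x$, and the prediction is the truncation $\hat z|_d$ to those entries.

## IV. Error Analysis

**Theorem 1.** *Under Assumptions 1–3, there is $\Delta_0>0$, depending only on $f$ and $K$, such that for $\Delta<\Delta_0$ the model (7) satisfies*
$$\|\psi(\phi_t(x))-\hat z(t)\|\le\Delta\qquad\text{for all }x\in K,\ t\ge0 .$$
*In particular, $\|\phi_t(x)-\hat z|_d(t)\|\le\Delta$. The order of the model is $d\nu=(\kappa_\infty+o(1))L\log L$.*

The proof uses three lemmas. The first gives a modal expansion on all of $K$, including points where Taylor series at the origin diverge.

**Lemma 1.** *Uniformly for $x\in K$ and $t\ge0$,*
$$\gamma_x(t)=\sum_{1\le|k|\le CL}\ \sum_r a_{k,r}(x)\,t^re^{-s_kt}+O(\Delta^2),\qquad \|a_{k,r}(x)\|\le C^{|k|}. \tag{8}$$
*The coefficients may depend on $\Delta$. The powers satisfy $r\le C|k|$ and $r<\#\{k'\in\mathbb Z_+^d:s_{k'}=s_k\}$.*

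*Proof.* Let $K^+$ be the closure of the forward orbit of $K$, which is compact. Let $\Phi^{-1}$ be holomorphic near the closed polydisc of radius $\varrho$. Fix $T$ such that $\|\Phi\|\le\varrho/2$ on $\phi_T(K^+)$.

By (F2), a polynomial map $P$ of degree $O(L)$ approximates $\phi_{-T}$ within $\Delta^2$ on a fixed complex neighborhood of $\phi_T(K^+)$. Write $P\circ\Phi^{-1}(w)=\sum a_kw^k$. Since that neighborhood contains $0$, one has $\|a_0\|\le\Delta^2$ and $\|a_k\|\le C^{|k|}$. The growth bound in (F2) also gives $\|a_k\|\le e^{CL}\varrho^{-|k|}$. Hence, for a suitable $C'$, the terms with $|k|>C'L$ contribute $O(\Delta^2)$ when $\|w\|\le\varrho/2$. With $w(t)=\Phi(\phi_{T+t}(x))$, it follows that
$$\gamma_x(t)=\sum_{1\le|k|\le C'L}a_kw(t)^k+O(\Delta^2).$$

By the triangular form in (F1), $e^{\lambda_it}w_i(t)$ is a polynomial in $t$ and $w(0)$. Therefore $e^{s_kt}w(t)^k$ is a polynomial in $t$ of degree at most $C|k|$, with coefficients bounded by $C^{|k|}$. Finally, the monomials $w^{k'}$ with $s_{k'}=s_k$ satisfy a closed linear system with constant coefficients, so this degree is less than their number. ∎

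**Lemma 2.** *Let $B(s)=\prod_j(s-\sigma_j)/(s+\bar\sigma_j)$. For $\operatorname{Re}s>0$,*
$$\operatorname{dist}(e^{-st},E)\le|B(s)|\Big(1+\sum_j\sqrt{\operatorname{Re}\sigma_j/\operatorname{Re}s}\Big).$$

*Proof.* Assume that $s$ is not a node, and let $\tilde B(p)=1/B(-p)=\prod_j(p-\bar\sigma_j)/(p+\sigma_j)$. The function $B(s)\tilde B(p)/(p+s)$ has residue $1$ at $-s$. By partial fractions, it is the Laplace transform of $e^{-st}-u(t)$ for some $u\in E$.

Each factor of $\tilde B$ equals $1-2\operatorname{Re}\sigma_j/(p+\sigma_j)$ and has modulus $1$ on the imaginary axis. By telescoping and Plancherel's theorem, $\tilde B-1$ is the transform of a function $b$ with $\|b\|_{L^2}\le\sum_j\sqrt{2\operatorname{Re}\sigma_j}$. Since
$$e^{-st}-u=B(s)\,(e^{-st}+b*e^{-st}),$$
the Cauchy–Schwarz inequality completes the proof. ∎

On the right half-plane, define
$$G(s,\sigma)=\log\Big|\frac{s+\bar\sigma}{s-\sigma}\Big|>0,\qquad G_\delta=\min\{G,\tfrac12\log(1/\delta)\}.$$
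A *ray system* with step $h\le\delta$ on an interval $I$ is a family of points $\sigma_j^\pm$, indexed by the integers $j$ with $jh\in I$, such that $|\log\sigma_j^\pm-(jh\pm\mathrm i\theta)|\le\delta$. The next lemma supplies the constant in both the upper and the lower bound.

**Lemma 3.** *For a ray system and $|\arg s|\le\theta+\delta$,*
$$h\sum_{j,\pm}G_\delta(s,\sigma_j^\pm)\le2\pi\alpha+C\sqrt\delta .$$
*If $\log|s|$ lies in $I$ at distance at least $\log(1/\delta)$ from its endpoints, then the left side is also at least $2\pi\alpha-C\sqrt\delta$.*

*Proof.* For $s=e^{a+\mathrm i\omega}$ and $\sigma=e^{b+\mathrm i\omega'}$,
$$G=\frac12\log\frac{\cosh(a-b)+\cos(\omega+\omega')}{\cosh(a-b)-\cos(\omega-\omega')}.$$
Differentiation in $u$ verifies that $\int_{\mathbb R}\log\frac{\cosh b+\cos u}{\cosh b+\cos v}\,db=v^2-u^2$ for $|u|,|v|\le\pi$. Hence
$$\int_{\mathbb R}G\,db=\tfrac12\big(\pi-2\max\{\omega,\omega'\}\big)\big(\pi+2\min\{\omega,\omega'\}\big).$$
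For $|\omega|\le\theta$, the values at $\omega'=\theta$ and $\omega'=-\theta$ add up to $2\pi\alpha$.

All angles involved stay in a compact subinterval of $(-\pi/2,\pi/2)$. There, $G$ has only the logarithmic singularity at $s=\sigma$, and both $G$ and its gradient decay like $e^{-|a-b|}$. Replacing $G$ by $G_\delta$ therefore changes the integral by $O(\sqrt\delta)$. Moreover, the gradient of $G_\delta$ in these coordinates is at most $C\delta^{-1/2}e^{-|a-b|}$.

It follows that moving $s$ into the sector $|\omega|\le\theta$, moving each $\sigma_j^\pm$ to $e^{jh\pm\mathrm i\theta}$, and replacing the Riemann sum by an integral each cost $O(\sqrt\delta)$. The omitted tails of the integral are nonnegative, and they are $O(\delta)$ under the additional hypothesis. ∎

*Proof of Theorem 1.* The main step is to show that every component of every trajectory satisfies
$$\operatorname{dist}(\gamma_x^i,E)\le\Delta e^{-L/q}. \tag{9}$$
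Let $c_0=\min_i\operatorname{Re}\lambda_i/\max_i\operatorname{Re}\lambda_i$, and split (8) at $|k|=c_0L^{1/d}$.

Suppose first that $|k|\le c_0L^{1/d}$. Every $k'$ with $s_{k'}=s_k$ then has $|k'|\le L^{1/d}$. Thus, for each power $r$ in (8), the first group contains $r+1$ nodes within $L\Delta^2$ of $s_k$. The divided difference of $s\mapsto e^{-st}$ at these nodes belongs to $E$. By the Hermite–Genocchi formula, $(-1)^rr!$ times this divided difference is an average of $t^re^{-st}$ over the convex hull of the nodes. Hence
$$\operatorname{dist}(t^re^{-s_kt},E)\le L\Delta^2\sup_{t\ge0}t^{r+1}e^{-c|k|t}\le L\Delta^2C^{|k|}.$$
These terms contribute at most $\Delta^2e^{O(L^{1/d})}$ in total.

Suppose next that $|k|>c_0L^{1/d}$. Cauchy's formula on the circle $|s-s_k|=\delta|s_k|/2$, together with $r\le C|k|$, gives
$$\operatorname{dist}(t^re^{-s_kt},E)\le(Cq)^{C|k|}\max_s\operatorname{dist}(e^{-st},E).$$
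On this circle, $|\arg s|\le\theta+\delta$, $cL^{1/d}\le|s|\le CL$, and $\operatorname{Re}s\ge c|k|$.

The second group of nodes is a ray system. By Lemma 3, its factor in $|B(s)|$ is at most
$$\exp\big(-(2\pi\alpha-Cq^{-1/2})/h\big)\le\Delta\exp(-\tfrac12q^{-1/3}L).$$
For $|s|\le qL$, one has $|(s-qL)/(s+qL)|^2\le1-\operatorname{Re}s/(qL)$. The factor from the third group is therefore at most $e^{-cq|k|}$, which absorbs both $(Cq)^{C|k|}$ and the coefficient bound $C^{|k|}$. By Lemma 2, these terms contribute at most $L^C\Delta\exp(-\frac12q^{-1/3}L)$. Taking real parts proves (9).

Now let $u\in E^d$ interpolate $\gamma_x$ at the times $t_j$. By (5) and (9),
$$\|\gamma_x-u\|\le(1+2\nu)\Delta e^{-L/q}.$$
The $j$th blocks of $\psi(\phi_t(x))$ and $e^{tA}\psi(x)$ are $\gamma_x(t+t_j)$ and $u(t+t_j)$. Thus
$$\|\psi(\phi_t(x))-e^{tA}\psi(x)\|\le\Delta/2. \tag{10}$$
Inequality (5) also gives $\|e^{tA}\|\le2\nu$ for $t\ge0$.

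It remains to replace $\psi$ by $\hat\psi$. The origin has a forward invariant complex neighborhood, which $K$ enters in finite time. Hence the maps $\phi_t$, $t\ge0$, are holomorphic and uniformly bounded on one complex neighborhood of $K$. By (F2), the identity $\phi_t(0)=0$, and the Fekete property,
$$\|\hat\psi-\psi\|\le\mathbb M(\Delta^2+Ce^{-cN})\quad\text{on }K.$$
Multiplied by $2\nu$, this is less than $\Delta/2$. The order is given by (4). ∎

**Corollary 1.** *Under Assumptions 1 and 2, $n(\Delta,L^\beta)\le(\kappa_\beta+o(1))L\log L$ for every $\beta\in(0,\infty]$.*

*Proof.* Theorem 1 with exact data covers $\beta\ge1-1/d$. For smaller $\beta$, delete the first group of nodes, replace $L^{1/d}$ by $L^{1-\beta}$ in the second, and add to $E$ the polynomials in $t$ of degree at most $qL$. The new space has dimension $(\beta/(\pi\alpha)+o(1))L\log L$.

The terms of (8) with $|k|>L^{1-\beta}$ are approximated as before. The remaining terms form an entire function bounded by $e^{CL}$ for $|t|\le2L^\beta$. Its Taylor polynomial of degree $\lfloor qL\rfloor$ has error at most $e^{CL}2^{-qL}$ on $[0,L^\beta]$. Take $A=d/dt$ on $E^d$, let $H$ be evaluation at $0$, and let $\psi(x)$ be the approximant of $\gamma_x$. ∎

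The same order is attained by an exactly Koopman-invariant space.

**Corollary 2.** *Under Assumptions 1 and 2, (3) holds with $\tau=\infty$ for a model of order $(\kappa_\infty+o(1))L\log L$ whose lifting $\psi^\sharp$ is continuous on a forward invariant set containing $K$ and satisfies $\psi^\sharp\circ\phi_t=e^{tA}\psi^\sharp$.*

*Proof.* Enlarge $K$ to a compact sublevel set of a strict Lyapunov function [19, Thm. 4.17]. Every nonzero point of this set equals $\phi_t(\xi)$ for a unique $t\ge0$ and boundary point $\xi$, both depending continuously on the point. Following [7], set $\psi^\sharp(\phi_t(\xi))=e^{tA}\psi(\xi)$ and $\psi^\sharp(0)=0$. Continuity at $0$ holds because $A$ is Hurwitz, and (10) gives the error bound. ∎

## V. Lower Bounds on the Order

**Theorem 2.** *For almost every Hurwitz matrix $J$, every real analytic $g=O(\|x\|^3)$, and almost every real quadratic map $Q$, the following hold for every $K$ satisfying Assumption 2. The exceptional set of maps $Q$ may depend on $J$ and $g$.*

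*(a) For every $\beta\in(0,\infty]$,*
$$n(\Delta,L^\beta)=(\kappa_\beta+o(1))L\log L .$$
*The lower bound also holds for time-varying linear models.*

*(b) For small $\Delta$, if (3) holds with $\tau=1$ and a polynomial lifting, then its degree is at least $\lfloor L/\log^3L\rfloor$. In particular, a lifting by all monomials up to a given degree has order at least $cL^d/\log^{3d}L$, however $A$ is chosen.*

The proof shows that an accurate model must reproduce many individual modes, and that these modes are quantitatively independent. The first lemma is a standard type of sublevel set estimate (cf. [20]). A *real form* of $\mathbb C^m$ is the image of $\mathbb R^m$ under an invertible complex-linear map.

**Lemma 4.** *Let $X$ be a real form of $\mathbb C^m$, and let $N_j\ge1$.*

*(i) Let $F_j$ be holomorphic on a connected open set $U$. Suppose that the functions $N_j^{-1}\log|F_j|$ are uniformly bounded above on compact subsets of $U$, and uniformly bounded below at points $y_j$ that stay in a compact subset of $U$. Then, for almost every $y\in U\cap X$ and all large $j$,*
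$$|F_j(y)|\ge\exp(-N_j\log^2j).$$

*(ii) Let $P_j$ be polynomials of degree at most $N_j$, with homogeneous parts $P_j^0$ of degree $N_j$, and let $y^*\in\mathbb C^m$. Then, for almost every $y\in X$ and all large $j$,*
$$|P_j(y)|\ge|P_j^0(y^*)|\exp(-N_j\log^2j).$$

*Proof.* (i) Fix a sufficiently small closed real ball in $U\cap X$. The maxima of $N_j^{-1}\log|F_j|$ on this ball are bounded below. Otherwise, a subsequence would tend to $-\infty$ on a complex ball, by the two-constants theorem. It would then do so on every compact subset of $U$, by the three-circles theorem along chains of balls, contrary to the hypothesis.

Cartan's estimate [21, Lecture 11] states that if $F$ is holomorphic on $|p|\le2eR$, $|F(0)|=1$, and $|F|\le M$, then
$$\log|F|\ge-\log(15e^3/\eta)\log M$$
on $|p|\le R$ outside discs whose radii sum to at most $\eta R$, for $0<\eta<1$.

Apply this on each real line through a maximum point, and integrate in polar coordinates. The part of the ball where $|F_j|<e^{-uN_j}$ has measure at most $Ce^{-cu}$. Set $u=\log^2j$ and apply the Borel–Cantelli lemma.

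(ii) Apply (i) to each nonzero $P_j$ divided by its maximum modulus on a ball centered at $0$ that contains $y^*$. The upper bounds follow from the growth bound in (F2). The maximum is at least $|P_j^0(y^*)|$, by Cauchy's inequality for $p\mapsto P_j(py^*)$. ∎

Suppose that the eigenvalues satisfy
$$|s_k|\ge c|k|^{-C}\qquad\text{for all }k\in\mathbb Z^d\setminus\{0\}. \tag{11}$$
Then the normal form in (F1) is linear. In coordinates where $J=-\Lambda=-\operatorname{diag}(\lambda_i)$, write $\Phi^{-1}(z)=\sum c_kz^k$, normalized by $c_{\mathbf e_i}=\mathbf e_i$. For small $z$,
$$\gamma_{\Phi^{-1}(z)}(t)=\sum_kz^kc_ke^{-s_kt},\qquad\|c_k\|\le C^{|k|}. \tag{12}$$
The coefficients are determined recursively, since $(\Lambda-s_k)c_k$ is the coefficient of $z^k$ in $(Q+g)\circ\Phi^{-1}$. By induction, $c_k$ is a polynomial in $Q$ of degree at most $|k|-1$. Its homogeneous part of that degree is the coefficient obtained with $g=0$.

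The next lemma provides one complex quadratic map whose modes separate by component. Let $\chi(k)\in\{1,\dots,d\}$ be the residue of $\sum_jjk_j$ modulo $d$, and define
$$Q^*(w)_i=-\sum_{a+b\equiv i\ (\mathrm{mod}\ d)}w_aw_b .$$

**Lemma 5.** *For almost every Hurwitz $J$, (11) holds, and the coefficients for $Q=Q^*$, $g=0$ are $c_k=\eta_k\mathbf e_{\chi(k)}$, where*
$$|\eta_k|\ge\exp(-C|k|\log^2|k|)\qquad\text{for all large }|k|. \tag{13}$$

*Proof.* For a fixed number of conjugate pairs, the labeled spectra fill an open subset of a real form of $\mathbb C^d$. Near a matrix with simple spectrum, the map to its labeled spectrum is a submersion. It therefore suffices to treat almost every $\lambda$ in each such real form. On a bounded set, the inequality $|s_k|<|k|^{-d}$ holds with measure $O(|k|^{-d-1})$. The Borel–Cantelli lemma gives (11).

The recursion gives $c_k=\eta_k\mathbf e_{\chi(k)}$, with $\eta_{\mathbf e_i}=1$ and
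$$(s_k-\lambda_{\chi(k)})\eta_k=\sum_{k'+k''=k}\eta_{k'}\eta_{k''},$$
where $k'$ and $k''$ are nonzero.

Let $U$ consist of the $\lambda\in\mathbb C^d$ with positive real parts and with $s_k\ne\lambda_i$ for all $i$ and $|k|\ge2$. It is connected, because only a locally finite family of complex hyperplanes is removed. The divisors are bounded away from zero on compact subsets of $U$. Comparison with the Catalan recursion gives $|\eta_k|\le C^{|k|}$ there.

At $\lambda=(1,\dots,1)\in U$, the solution is $\eta_k=|k|!/(k_1!\cdots k_d!)\ge1$. Enumerate the $k$ by increasing $|k|$ and apply Lemma 4(i). ∎

**Lemma 6.** *Assume (11). Let $V$ be a finite-dimensional complex space of bounded measurable functions that vanish for $t>\tau$. If each $\gamma_x$, $x\in K$, is within $\Delta$ of $V$ on $[0,\tau]$, then, on $[0,\infty)$,*
$$\operatorname{dist}(c_ke^{-s_kt},V)\le(CL)^{|k|}\Delta+C^{|k|}e^{-c|k|\tau}.$$

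*Proof.* Let $\ell$ be a functional of norm $1$ on $L^\infty([0,\tau];\mathbb C^d)$ that annihilates $V$. By (12), $x\mapsto\ell(\gamma_x)$ is holomorphic and bounded on a fixed complex ball. Its modulus is at most $\Delta$ at real points near $0$. By (F3),
$$\Big|\sum_kz^k\ell(c_ke^{-s_kt})\Big|\le C\Delta\qquad\text{for }\|z\|\le c/L .$$
Cauchy's inequality and the Hahn–Banach theorem give the first term of the bound. The second term bounds the mode for $t>\tau$. ∎

**Lemma 7.** *Assume (11), and fix $0<\beta\le1-1/d$ and $0<\varepsilon<\beta/2$. For large $L$ and each $i$, there is a set $S_i\subset(\mathbf e_i+d\mathbb Z^d)\cap\mathbb Z_+^d$, independent of $Q$ and $g$, such that $(s_k)_{k\in S_i}$ is a ray system with*
$$h=\frac{2\pi\alpha}{(1-\varepsilon)L},\qquad I=[(1-\beta+\varepsilon)\log L,\ (1-\varepsilon)\log L],$$
*and such that, summing over ordered pairs,*
$$\sum_{k\ne k'\in S_i}G(s_k,s_{k'})\le|S_i|\big((1-\varepsilon)L+o(L)\big). \tag{14}$$

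*Proof.* Choose indices $i_\pm$ with $\arg\lambda_{i_\pm}=\pm\theta$. For each pair $(j,\pm)$, let $\rho=e^{jh}$. Consider the box of all $k\in\mathbf e_i+d\mathbb Z^d$ for which every component of $k-\rho\,\mathbf e_{i_\pm}/|\lambda_{i_\pm}|$ lies in $[0,c\delta\rho]$.

For small $c$, any choice of one point from each box gives a ray system. Each box has at least $c(\delta\rho)^d\ge c\delta^dL^{1+d\varepsilon}$ points, whereas there are only $O(L\log L)$ boxes. Choose the points one at a time. At every step, at least half of the current box is unused.

The excess
$$G-G_\delta=\log^+\big(\sqrt\delta\,|s+\bar\sigma|/|s-\sigma|\big)$$
vanishes unless $|\log s-\log\sigma|\le C\sqrt\delta$. Hence at most $C\sqrt\delta/h$ earlier points $\sigma$ produce any excess in the current box.

Fix such a $\sigma$. By fixing all but one component of $k$, one sees that the fraction of the box with $|s_k-\sigma|\le u$ is at most $C(u+1)/(\delta\rho)$. For unused $k$, (11) gives $|s_k-\sigma|\ge L^{-C}$. The average excess over unused $k$ is therefore at most
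$$C\log\frac1\delta+C\int_{L^{-C}}^{\delta\rho}\frac{u+1}{\delta\rho}\,\frac{du}u\le C'\log\frac1\delta .$$
Thus some unused $k$ has total excess at most $C\sqrt\delta\log(1/\delta)/h=o(L)$ against all earlier points. Choose it. The sum of the terms $G_\delta$ is bounded by Lemma 3, and (14) follows. ∎

*Proof of Theorem 2(a).* The upper bound is Corollary 1. By monotonicity, it suffices to prove the lower bound for integers $L$ and rational $\beta\le1-1/d$. Fix $J$ as in Lemma 5 and a rational $\varepsilon\in(0,\beta/2)$. The sets $S_1,\dots,S_d$ are disjoint, and their union $S$ has cardinality
$$m=\frac{d(1-\varepsilon)(\beta-2\varepsilon)}{\pi\alpha}L\log L+O(1). \tag{15}$$
Every $k\in S$ satisfies $cL^{1-\beta+\varepsilon}\le|k|\le CL^{1-\varepsilon}$ and $\operatorname{Re}s_k\ge1$.

*Step 1: a test matrix.* For $k\in S_i$, let
$$B_k(s)=\prod_{k'\in S_i\setminus\{k\}}\frac{s-s_{k'}}{s+\bar s_{k'}},\qquad \ell_k(u)=\int_0^\infty u^i(t)\,b_k(t)\,dt,$$
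where $b_k$ has Laplace transform $B_k(s)/(s+\bar s_k)$. On the imaginary axis, $|B_k|=1$ and $|B_k'|\le2m$. Plancherel's theorem gives
$$\|b_k\|_{L^1}\le C(\|b_k\|_{L^2}+\|tb_k\|_{L^2})\le Cm.$$
Define an $m\times m$ matrix by
$$M_{kk'}=\ell_k(c_{k'}e^{-s_{k'}t})=c_{k'}^i\,\frac{B_k(s_{k'})}{s_{k'}+\bar s_k},\qquad k\in S_i,\ k'\in S .$$

*Step 2: a lower bound for the determinant.* For $Q=Q^*$ and $g=0$, the matrix is diagonal. Indeed, $c_{k'}^i=0$ for $k'\in S\setminus S_i$, and $B_k(s_{k'})=0$ for $k'\in S_i\setminus\{k\}$. By (13) and (14), its determinant has modulus
$$\prod_{k\in S}\frac{|\eta_k|\,|B_k(s_k)|}{2\operatorname{Re}s_k}\ge\exp\big(-(1-\varepsilon)mL-o(mL)\big).$$

For the given $g$, $\det M$ is a polynomial in $Q$ of degree at most $\sum_{k\in S}(|k|-1)\le CmL^{1-\varepsilon}$. Its homogeneous part of degree $\sum_{k\in S}(|k|-1)$ is the determinant for $g=0$. The real quadratic maps are a real form of the complex ones. Lemma 4(ii), with index $L$, shows that for almost every real $Q$,
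$$|\det M|\ge\exp\big(-(1-\varepsilon)mL-o(mL)\big). \tag{16}$$

*Step 3: an upper bound for the determinant.* Consider a model of order $n\le m$ that satisfies (3) with $\tau=L^\beta$. Its predictions, extended by zero beyond $\tau$, span a space $V$ of dimension at most $n$. This remains true for a time-varying linear model.

By Lemma 6, each mode indexed by $S$ is within $e^{-L+o(L)}$ of $V$. Hence $M=M_0+R$, where $\operatorname{rank}M_0\le n$ and every column of $R$ has Euclidean norm at most $e^{-L+o(L)}$.

Every column of $M$ has norm at most $e^{o(L)}$. All but $O(L\log(1/\delta))=o(m)$ of the points $s_{k'}$ satisfy the additional hypothesis of Lemma 3. For these points and every $k\in S_i$,
$$|B_k(s_{k'})|\le\delta^{-1/2}\exp\Big(-\sum_{k''\in S_i}G_\delta(s_{k'},s_{k''})\Big)\le e^{-(1-\varepsilon)L+o(L)} .$$
The corresponding columns of $M$ therefore have norm at most $e^{-(1-\varepsilon)L+o(L)}$. Both column bounds also hold for $M_0$.

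Expand $\det(M_0+R)$ by multilinearity into $2^m$ determinants. Each nonzero term takes at least $m-n$ columns from $R$. Hadamard's inequality gives
$$|\det M|\le\exp\big(-(1-\varepsilon)mL-\varepsilon(m-n)L+o(mL)\big). \tag{17}$$

Together, (16) and (17) imply $n\ge(1-o(1))m$. Discard the exceptional maps $Q$ for the countably many pairs $(\beta,\varepsilon)$, and let $\varepsilon\to0$ in (15). ∎

*Proof of Theorem 2(b).* In the eigencoordinates $w$ of $J$, let $p_j(Q)$ be the coefficient of $w_1^j$ in the first component of $\phi_1$. By variation of constants and induction, $p_j$ is a polynomial of degree at most $j-1$, whose homogeneous part of that degree is obtained by setting $g=0$.

For $Q(w)=w_1^2\mathbf e_1$ and $g=0$, solving the Riccati equation gives
$$p_j=e^{-\lambda_1}\big((1-e^{-\lambda_1})/\lambda_1\big)^{j-1}.$$
By Lemma 4(ii), $|p_j(Q)|\ge\exp(-2j\log^2j)$ for almost every real $Q$ and all large $j$. For $j=\lfloor L/\log^3L\rfloor$, this lower bound is $e^{-o(L)}$.

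If the lifting had degree less than $j$, then $\phi_1$ would be within $\Delta$ on $K$ of a polynomial of degree less than $j$. Applying (F3) and Cauchy's inequality to the difference would give $|p_j|\le(CL)^j\Delta=e^{-L+o(L)}$, a contradiction. ∎

## VI. Order Selection Algorithm

The order is fixed by $\Delta$ and $\hat\lambda$ before the remaining trajectories are measured, so no search over orders is needed.

**Algorithm 1.** Given $K$, $\Delta$, and $\hat\lambda$:

1. Form the three groups of nodes in Section III.
2. Compute the sampling times $t_j$ and the matrix $A$ in (6).
3. Measure the trajectories starting from $x^1,\dots,x^{\mathbb M}$ at the times $t_j$.
4. Return $A$ and the lifting $\hat\psi$ in (7).

Under Assumptions 1–3 and for $\Delta<\Delta_0$, the returned model meets the prescribed bound for all time. For the systems in Theorem 2, the ratio of its order to the minimal order tends to $1$.

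## VII. The Van der Pol Oscillator

Consider the time-reversed Van der Pol oscillator
$$\dot x_1=x_2,\qquad\dot x_2=-x_1-\mu(1-x_1^2)x_2,\qquad\mu>0. \tag{18}$$
The example in [1] is the case $\mu=1$. Here $\alpha=\arcsin\min\{\mu/2,1\}$. Since the second state is the derivative of the first, the constant is half of that in (1).

**Theorem 3.** *For every $\mu>0$ and every $K$ satisfying Assumption 2, the system (18) satisfies*
$$n(\Delta)\le\Big(\frac1{2\pi\alpha}+o(1)\Big)L\log L .$$
*For almost every $\mu>0$, this bound is asymptotically exact.*

*Proof.* Fix $r\ge1$, and construct $E$ for the tolerance $\Delta'=\Delta^{1+2/r}$. By (9), $x_1(\cdot)$ is within $\Delta'$ of some $u\in E$. The derivatives of $x_1$ of each fixed order are uniformly bounded. A forward difference formula of order $r$ with step $(\Delta')^{1/(r+1)}$, applied to $u$, therefore recovers $x_2$ within
$$C_r(\Delta')^{r/(r+1)}\le\Delta.$$
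Both outputs are fixed linear functionals of $u(t+\cdot)\in E$. This gives a model of order $\dim E$. Use (4) and let $r\to\infty$.

For the lower bound, write $\mu=\lambda+\lambda^{-1}$, so that $s_k=k_1\lambda+k_2\lambda^{-1}$. Condition (11) holds for every $\mu<2$, because $\lambda$ and $\bar\lambda$ are then independent over $\mathbb R$. It holds for almost every $\mu>2$ by the Borel–Cantelli lemma.

Expand $x_1=\sum\eta_kz^k$ in linearizing coordinates, with $\eta_{\mathbf e_1}=\eta_{\mathbf e_2}=1$. Then
$$(s_k-\lambda)(s_k-\lambda^{-1})\eta_k=-\frac{\mu s_k}3\sum_{k'+k''+k'''=k}\eta_{k'}\eta_{k''}\eta_{k'''}.$$
Put $\lambda=e^{\mathrm i\omega}$ with $|\operatorname{Re}\omega|<\pi/2$, and remove the discrete set where $\lambda^2$ or $\lambda^{-2}$ is an integer greater than $1$. On the remaining connected set, the $\eta_k$ are holomorphic in $\omega$. Comparison with the recursion for ternary trees bounds them locally by $C^{|k|}$.

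At $\omega=0$, the recursion has the solution $\eta_k=\binom{|k|}{k_1}b_{|k|}$, where $b_1=1$ and
$$(j-1)^2b_j=-\frac{2j}3\sum_{j'+j''+j'''=j}b_{j'}b_{j''}b_{j'''}.$$
The even coefficients vanish, and by induction $b_{2r+1}$ has sign $(-1)^r$. The sum for $j=2r+1$ thus has $r(r+1)/2$ nonzero terms of equal sign. Since $(2r+1)(r+1)/(12r)\ge1/2$, induction gives $|b_{2r+1}|\ge2^{-r}$.

Lemma 4(i), applied on the real and imaginary $\omega$-axes, now yields (13) for odd $|k|$ and almost every $\mu$.

Repeat the proof of Theorem 2(a) with $\beta=1/2$, the single set $S_1\subset\mathbf e_1+2\mathbb Z^2$, and functionals acting on $x_1$. The matrix $M$ is diagonal, so (16) follows directly from (13) and (14). Step 3 is unchanged and gives $n\ge(1-o(1))|S_1|$. Let $\varepsilon\to0$. ∎

For $\mu=1$, the upper bound is $(3/\pi^2+o(1))L\log L$. The proof does not decide whether this particular value lies in the exceptional null set for the lower bound.

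## VIII. Discussion

The proofs explain each factor in (1). The $O(L)$ modes with decay rates below $L^{1/d}$ can be kept individually. Between the rates $L^{1/d}$ and $L$, the modes are too numerous to be distinguished at accuracy $\Delta$. They are replaced by nodes on the two edges of the spectral sector, at a cost of $L/(\pi\alpha)$ nodes per unit of logarithmic length. This range has logarithmic length $(1-1/d)\log L$, and generically each of the $d$ states needs its own copy.

Some genericity is necessary for the lower bound, since a linear system has $n(\Delta)=d$ for small $\Delta$.

Time invariance is necessary for the upper bound, although the assumptions of [1] allow time-varying vector fields. To see this, let $b_k$, $k\in\mathbb Z_+^d\setminus\{0\}$, be smooth bumps of height $1$ with disjoint supports in $(0,1)$ and $|b_k'|\le C|k|^{d+1}$. For small $r>0$,
$$x(t)=e^{-t}\Big(x_0+\sum_kr^{|k|}b_k(t)\,x_0^k\,\mathbf e_1\Big)$$
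solves a system whose vector field is holomorphic and uniformly bounded on a prescribed polydisc, vanishes at $0$, and equals $-x$ for $t\ge1$.

Evaluating (3) at $t=0$ and at the peaks of the bumps places each monomial $x_0^k$ within $4r^{-|k|}\Delta$ of the span of the lifting. On polynomials of degree at most $cL$ without constant term, the linear map that sends each monomial to its approximant differs from the inclusion by less than $1$ in norm. It is therefore injective, and the order is at least $cL^d$.

The results are asymptotic. The threshold $\Delta_0$ is not computed, and the $o(1)$ terms decay slowly, so (1) is not a numerical prediction at moderate tolerances. The saving also concerns the order of the linear system only. Algorithm 1 still uses $L^{d+o(1)}$ trajectories, and its lifting involves that many monomials.

## IX. Conclusion and Future Work

Every autonomous analytic system with $d\ge2$ and a Hurwitz equilibrium admits linear models of order $O(L\log L)$ that meet a prescribed error bound for all time on a given compact subset of the domain of attraction. On neighborhoods of the equilibrium, and for almost every linear and quadratic part, the minimal order is given by (1).

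Open problems include an explicit threshold $\Delta_0$, the lower bound for (18) at $\mu=1$, and the minimal order near stable limit cycles.
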